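\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\method}{\textsc{Relay-Oja}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\qf}{qf}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Relay-Oja: The Trackability Threshold and Minimax Rate\\ for Subspace Maintenance on History-Dependent Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AIM-ZO uses Oja's rule to follow the top-$K$ eigenspace of a stream of $d\times d$ matrices whose law depends on the training history. Let $\gamma$ be the eigengap, $\Sigma^2$ the second moment, $\omega$ the drift per step, and $\beta=\omega\Sigma^2/\gamma^2$. The AIM-ZO tracking theorem gives squared spectral error of order $(K\beta)^{2/3}$ at best. It assumes a successful burn-in, bounded observations, and a horizon $T$ with $\beta K^2\log T\lesssim1$. \textbf{We determine the optimal error in this model and the range in which tracking is possible.} With $\mathcal H_T=\log(3K\min\{\omega T,\log_2d\})$, the minimax squared error is $\Theta((\beta\log3K)^{2/3})$ when $\beta\mathcal H_T$ is below a constant, and $\Theta(1)$ when it is above a larger constant. The upper bound is attained by \method{}, which stores four bases and needs no burn-in assumption, no boundedness, and no finite horizon. For the unmodified Oja update, we replace the factor $K$ in the AIM-ZO bound by $\log K$ under weaker conditions.
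\end{abstract}

\section{Introduction}

Several memory-efficient training methods keep a low-dimensional basis for each layer and refresh it as the model changes. \textbf{AIM-ZO} \citep{xie2026} refreshes a width-$K$ basis by Oja's rule \citep{oja1982} and then uses it to update the weights. The weights determine later activations, so the observations are neither independent nor stationary, and \textbf{their law can depend on the tracker's earlier outputs}. For step size $\eta$, Theorem~1 of \citet{xie2026} bounds the spectral tracking error $\varepsilon_t$, up to a horizon $T$, by
\begin{equation}
\E\varepsilon_t^2\lesssim e^{-\eta\gamma t/2}\varepsilon_{\rm burn}^2+\frac{\bar\omega^2}{\eta^2\gamma^2}+\frac{K\eta\Sigma^2}{\gamma}+K(\delta+\delta_{\rm init}).
\label{eq:old}
\end{equation}
Here the drift $\bar\omega$ and the initial error $\varepsilon_{\rm burn}$ are measured in Frobenius norm, and $\delta,\delta_{\rm init}$ are failure probabilities.

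Two issues remain. \textbf{1)} The guarantee is \textbf{polynomial in the width}: the stochastic error grows like $K$, and the step size must satisfy $\eta\lesssim\gamma/(K^2\Sigma^2\log(T/\delta))$. This matters for a method designed around a wide subspace. \textbf{2)} The guarantee is \textbf{local in time}: it assumes that the target has already been found, and it does not address recovery after the target is lost. We therefore ask:
\begin{center}
\textit{\textbf{How accurately, and for how long, can a history-dependent subspace be tracked?}}
\end{center}
We answer both parts up to universal constants, for $d\ge2K$, $\Sigma\ge6\gamma$, and $T\ge1/\omega$. The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item We strengthen Equation~\ref{eq:old} for the same update. The factor $K$ becomes $\log K$, the $K^2$ in the step-size condition becomes logarithmic, and drift and initial error are measured in spectral norm (Theorem~\ref{thm:warm}). We also prove burn-in from a Gaussian start while the target drifts (Theorem~\ref{thm:cold}).
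\item We introduce \method{}. If $\beta\log(3K\log_2d)$ is small, it has squared error $O((\beta\log3K)^{2/3})$ at every time after an initial period, under a second-moment condition alone (Theorem~\ref{thm:relay}). No single constant-step Oja run has such a guarantee (Proposition~\ref{prop:trap}).
\item We prove that neither the rate nor the condition can be improved by any estimator (Theorem~\ref{thm:minimax}). In particular, long-run tracking has a threshold at $1/\beta\asymp\log K+\log\log d$, although the error in the trackable range does not depend on $d$.
\end{itemize}

\section{Related Work}

\textbf{Streaming PCA with a Fixed Covariance.} \citet{allenzhu2017} prove global convergence of Oja's rule for rank-one observations. \citet{huang2021} treat i.i.d.\ matrices using Schatten-norm martingale inequalities. Their local error already has a logarithmic factor in $K$, with noise measured in the Ky Fan $(2,K)$ norm, while their burn-in is proportional to $K/\delta^2$. Later work gives time-uniform bounds \citep{pham2025}, sharp spectral rates for sub-Gaussian vectors \citep{xu2026}, and gap-free rates for matrix updates \citep{gu2026}. \citet{dungler2026} allow history-dependent noise in their analysis of private PCA. The target is fixed in all of these results.

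\textbf{Drifting Targets.} Besides \citet{xie2026}, the closest work is \citet{bienstock2022}. For independent vectors from a drifting spiked model, they prove a lower bound proportional to the cube root of the drift. In the noise-dominated regime, the noisy power method matches it up to logarithms of the dimension and horizon; their bound for Oja's rule loses a factor $d^{1/3}$. We borrow their idea of rotating the target only at the end of the stream, and their use of moving reference frames is related to our burn-in proof. \citet{luo2026} bound the dynamic regret of Oja's rule, with polynomial dependence on $d$.

\textbf{Concentration and Restarts.} Our potential applies the trace-exponential method of \citet{ahlswede2002} to a difference of projectors. We remove the ambient dimension in the manner of intrinsic-dimension inequalities \citep{minsker2017}. The burn-in proof uses an elementary form of the shifted Gaussian estimate of \citet{sankar2006}. Running overlapping copies is standard in adaptive online learning \citep{hazan2009}, and hiding a copy until it is needed is the sketch-switching idea of \citet{beneliezer2020}.

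Our bounds cover drift and history dependence together, without spare logarithmic factors. To our knowledge, the $\log\log d$ threshold and the construction that forces it are new.

\section{Methodology: Relay-Oja}

\subsection{Notation and setup}

Fix $1\le K<d$. We identify a full-rank matrix with its column space and write $P_Q$ for the orthogonal projector onto it. The norm $\|\cdot\|$ is spectral or Euclidean, and $\dist(Q,V)=\|P_Q-P_V\|$. The letters $c,C$ denote positive universal constants.

The observations $S_t\succeq0$ are adapted to a filtration $(\F_t)$, and $\E_{t-1}=\E[\,\cdot\mid\F_{t-1}]$. The target $V_t$ is an orthonormal basis of the top-$K$ eigenspace of $M_t=\E_{t-1}S_t$, and $V_0$ is $\F_0$-measurable. A tracker with output $Q_t$ has error $\varepsilon_t=\dist(Q_t,V_t)$.

\begin{assumption}[History-dependent stream]\label{ass:stream}
There are $\gamma,\Sigma>0$ and $0<\omega\le1$ such that, almost surely for all $t\ge1$: (i) $\lambda_K(M_t)-\lambda_{K+1}(M_t)\ge\gamma$; (ii) $\E_{t-1}\|S_t\|^2\le\Sigma^2$; and (iii) $\dist(V_t,V_{t-1})\le\omega$.
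\end{assumption}

The tracking conditions of \citet{xie2026} imply this with $\omega=\bar\omega$, because $\dist(Q,V)\le\|P_Q-P_V\|_F/\sqrt2$. A conclusion about time $t$ uses the assumption only up to time $t$. Note that $\gamma\le\|M_t\|\le\Sigma$. Define
\[
\beta=\frac{\omega\Sigma^2}{\gamma^2},\qquad \ell=1+\log3K,\qquad \mathcal H_t=\log\bigl(3K\min\{\omega t,\log_2d\}\bigr)\quad(t\ge1/\omega).
\]
With $\qf$ denoting orthonormalization, Oja's update is
\begin{equation}
Q_t=\qf\bigl((I+\eta S_t)Q_{t-1}\bigr).
\label{eq:oja}
\end{equation}

\subsection{Coarse and fine copies}

An \emph{$\alpha$-copy} runs Equation~\ref{eq:oja} with $\eta=\omega/(\alpha\gamma)$ and skips every observation with $\|S_t\|>\Sigma^2/(\alpha\gamma)$. Its lag is of order $\alpha$. \method{} uses \emph{coarse} copies to find the target and \emph{fine} copies to estimate it accurately (Algorithm~\ref{alg:relay}). At most two copies of each kind exist at any time, so the state has size $O(dK)$.

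\begin{algorithm}[h]
\caption{\method{}}\label{alg:relay}
\begin{algorithmic}[1]
\State Set $\alpha_0=1/128$, $\alpha_1=(\beta\ell)^{1/3}$, $n=\lceil\omega^{-1}\log(d^3/\beta)\rceil$, and $m=\lceil1/\omega\rceil$.
\State At each time $jn$, $j\ge0$, start an $\alpha_0$-copy from a fresh standard Gaussian $G_j\in\R^{d\times K}$. It is \emph{in service} during $[(j+1)n,(j+2)n)$ and is then discarded.
\State If $V_0$ is given, an $\alpha_0$-copy started from $V_0$ is in service during $[0,n)$.
\State At each time $im$, $i\ge0$, start an $\alpha_1$-copy from the copy in service, if there is one. Output it during $[(i+1)m,(i+2)m)$ and then discard it.
\State Until the first fine copy is due, output a fixed basis.
\end{algorithmic}
\end{algorithm}

\section{Analysis of Subspace Maintenance}

We first analyze one Oja run, then \method{}, and then the limits of all trackers. Appendices~\ref{app:warm}--\ref{app:lower} contain the proofs.

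\subsection{Tracking with a single Oja run}

\begin{assumption}[Bounded observations and step size]\label{ass:step}
For some $\Lambda,\sigma>0$, almost surely $\|S_t\|\le\Lambda$ and $\E_{t-1}(S_t-M_t)^2\preceq\sigma^2I$. Moreover, $\eta\Lambda\le1/32$, $\eta\sigma^2\le\gamma/256$, and $\omega\le\eta\gamma/8$.
\end{assumption}

The variance bound always holds with $\sigma=\Sigma$. Put
\begin{equation}
\pi_t=3K(1+\eta\gamma t)\exp\Bigl(-\min\Bigl\{\frac{\gamma}{96\eta\sigma^2},\frac1{8\eta\Lambda}\Bigr\}\Bigr).
\label{eq:pi}
\end{equation}

\begin{theorem}[Post-burn-in tracking]\label{thm:warm}
Let Assumptions~\ref{ass:stream} and~\ref{ass:step} hold. Let $Q_0$ be $\F_0$-measurable, with $\varepsilon_0\le\varepsilon_{\rm burn}\le1/4$ outside an event of probability $\delta_{\rm init}$. For every $t$, Equation~\ref{eq:oja} satisfies
\[
\E\varepsilon_t^2\le
\underbrace{O\bigl(e^{-4\eta\gamma t/3}\varepsilon_{\rm burn}^2\bigr)}_{\text{start}}
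+\underbrace{O\Bigl(\frac{\omega^2}{\eta^2\gamma^2}\Bigr)}_{\text{lag}}
+\underbrace{O\Bigl(\frac{\ell\eta\sigma^2}{\gamma}+\ell^2\eta^2\Lambda^2\Bigr)}_{\text{noise}}
+\underbrace{\pi_t+\delta_{\rm init}}_{\text{target lost}}.
\]
Under the hypotheses of Theorem~1 of \citet{xie2026}, this bound applies and implies Equation~\ref{eq:old}, with $6\delta^2+\delta_{\rm init}$ in place of the last term.
\end{theorem}

The stream may observe the iterate throughout. To make $\pi_T\le\delta$, it suffices that $\eta(\sigma^2/\gamma+\Lambda)\log(3K(1+\eta\gamma T)/\delta)\le1/96$. The next result removes the burn-in assumption when the stream does not observe the initialization.

\begin{theorem}[Burn-in under drift]\label{thm:cold}
Let Assumptions~\ref{ass:stream} and~\ref{ass:step} hold. Let $Q_0=\qf(G)$, where $G$ is standard Gaussian and independent of $(V_0,(S_t,M_t)_{t\le n})$. Then
\[
\E\varepsilon_n^2\le4d^3e^{-\eta\gamma n/4}+O\Bigl(\frac{\omega^2}{\eta^2\gamma^2}+\frac{\ell\eta\sigma^2}{\gamma}+\ell^2\eta^2\Lambda^2\Bigr)+\pi_n .
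\]
\end{theorem}

The term $\pi_t$ grows with $t$ in both theorems. Some such term is necessary for a single run.

\begin{proposition}[A single run is eventually trapped]\label{prop:trap}
Let $d=2$ and $K=1$. For every $\eta>0$ there is a stream with $M_t=\operatorname{diag}(2\gamma,\gamma)$ and $0\preceq S_t\preceq3\gamma I$ on which Equation~\ref{eq:oja}, started at the target, almost surely has $\varepsilon_t=1$ for all large $t$.
\end{proposition}

\subsection{Tracking without a horizon}

\begin{assumption}[Private seeds]\label{ass:seeds}
Each seed $G_j$ is independent of $(V_0,(S_t,M_t)_{t\le(j+1)n})$ and is $\F_{(j+1)n}$-measurable.
\end{assumption}

This holds whenever the stream interacts with the tracker only through its outputs, as in AIM-ZO. Indeed, $G_j$ affects no output up to time $(j+1)n$. Given the past and the past outputs, the law of an observation does not depend on the seeds, so $G_j$ can be added to the history at that time.

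\begin{theorem}[Horizon-free tracking]\label{thm:relay}
There is a universal $c_0>0$ such that, under Assumptions~\ref{ass:stream} and~\ref{ass:seeds}, \method{} satisfies
\[
\E\varepsilon_t^2\le C(\beta\log3K)^{2/3}
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item no initial estimate is given, $\beta\log(3K\log_2d)\le c_0$, and $t\ge n+2m$;
\item $V_0$ is given, $t\ge1/\omega$, and $\beta\mathcal H_t\le c_0$.
\end{enumerate}
\end{theorem}

The bound has no failure term and does not involve $\Lambda$. In case (a), it holds at all times after $O(\omega^{-1}\log(d/\beta))$ steps.

\subsection{The minimax rate and the threshold}

Let $\mathcal R_T=\inf\sup\E\varepsilon_T^2$. The infimum is over randomized trackers with unlimited memory that know the parameters and see $V_0,S_1,\dots,S_T$. The supremum is over streams satisfying Assumption~\ref{ass:stream}, which may react to the tracker's outputs.

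\begin{theorem}[Rate and threshold]\label{thm:minimax}
Let $d\ge2K$, $\Sigma\ge6\gamma$, and $T\ge1/\omega$. Then, with universal constants,
\[
\mathcal R_T\asymp
\begin{cases}
(\beta\log3K)^{2/3},&\beta\mathcal H_T\le c_0,\\
1,&\beta\mathcal H_T\ge117.
\end{cases}
\]
The lower bounds hold even for streams that ignore the tracker and satisfy $\|S_t\|\le\Sigma^2/\gamma$ and $\|P_{V_t}-P_{V_{t-1}}\|_F/\sqrt2\le\omega$.
\end{theorem}

The lower bounds therefore also apply under the stream conditions of \citet{xie2026}. The threshold has a simple explanation. In $O(1/\omega)$ steps, the target can move unseen to an unknown coordinate with probability $e^{-O(1/\beta)}$. Finding it again takes about $(\Sigma/\gamma)^2\log d$ steps. Once $\log\log d\gg1/\beta$, the search lasts longer than the time between escapes. Consequently, for fixed $\beta>0$, no tracker has a small error bound that is uniform in both dimension and horizon.

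\section{Conclusion}

For history-dependent streams, the optimal squared tracking error is of order $(\beta\log3K)^{2/3}$, and accurate tracking is possible up to $\beta\mathcal H_T\asymp1$. A single Oja run already has logarithmic dependence on the width. Four overlapping runs remove the burn-in, boundedness, and horizon assumptions.

We locate the threshold only up to a constant factor, and \method{} must know $\gamma$, $\Sigma$, and $\omega$. The $\log\log d$ lower bound uses history dependence, and we do not claim it for independent observations. We have not tested the method in fine-tuning experiments.

\appendix

\section{Tracking from a Warm Start}\label{app:warm}

\subsection{Conditions and statement}\label{app:conditions}

We allow a bias $\chi\ge0$, so that skipped observations are covered later. In Appendices~\ref{app:warm} and~\ref{app:cold}, $M_t$ is any $\F_{t-1}$-measurable matrix satisfying parts (i) and (iii) of Assumption~\ref{ass:stream}, and
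\[
0\preceq S_t\preceq\Lambda I,\qquad 0\preceq M_t\preceq\Lambda I,\qquad \|\E_{t-1}S_t-M_t\|\le\chi,\qquad \E_{t-1}(S_t-M_t)^2\preceq\sigma^2I.
\]
The step-size conditions are
\begin{equation}
r:=\eta\Lambda\le\frac1{32},\qquad u:=\frac{\eta\sigma^2}{\gamma}\le\frac1{256},\qquad \tilde\omega:=\omega+\eta\chi\le\frac{\eta\gamma}8.
\label{eq:budget}
\end{equation}
Set $v=\eta^2\sigma^2$, $a=2\eta\gamma/3$, $\rho=1-a$, and $b=\tilde\omega+3v$. Then $a\le1/48$ and
\[
\frac ba=\frac{3\tilde\omega}{2\eta\gamma}+\frac92u\le\frac14 .
\]
Define the error level and the exit time
\[
\mathcal B=\frac{3\tilde\omega}{2\eta\gamma}+3\sqrt{u\ell}+2r\ell,\qquad \tau=\inf\{t:\varepsilon_t>1/2\}.
\]

\begin{proposition}[Explicit warm-start bounds]\label{prop:warm}
Let $Q_0$ be $\F_0$-measurable. Conditionally on $\F_0$, on the event $\varepsilon_0\le1/4$, for all $t\ge0$ and $x>0$,
\begin{align}
\Pr(\tau\le t)&\le\pi_t,\label{eq:exit}\\
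\Pr\bigl(\tau\ge t,\ \varepsilon_t>\rho^t\varepsilon_0+b/a+2\sqrt{ux}+rx\bigr)&\le3Ke^{-x},\label{eq:tail}\\
\E\bigl[\varepsilon_t^2\one\{\tau\ge t\}\bigr]&\le(\rho^t\varepsilon_0+\mathcal B)^2.\label{eq:second}
\end{align}
\end{proposition}

We use the following standard facts \citep{bhatia1997}. For orthonormal $Q,V\in\R^{d\times K}$, the sines $s_1,\dots,s_K$ of the principal angles are the singular values of $(I-P_V)Q$. By the CS decomposition, the nonzero eigenvalues of $P_Q-P_V$ are the nonzero numbers $\pm s_i$. If $Q$ is the graph of a linear map $V\to V^\perp$, the singular values of that map are the tangents of the angles. Finally, $\tr\exp$ is monotone on symmetric matrices, and $\tr e^{X+Y}\le\tr(e^Xe^Y)$ (Golden--Thompson).

For $\lambda\ge0$, our potential is
\[
\Psi_\lambda(Q,V)=\sum_{i=1}^K\bigl(1+e^{\lambda s_i}+e^{-\lambda s_i}\bigr)=\tr e^{\lambda(P_Q-P_V)}-d+3K .
\]
It is nondecreasing in each $s_i$, and it lies between $e^{\lambda\dist(Q,V)}$ and $3Ke^{\lambda\dist(Q,V)}$.

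\subsection{One noise step}

\citet{xie2026} bound the second-order part of an Oja step in norm. We bound it in the semidefinite order, which keeps track of its trace and its mean separately.

\begin{lemma}[Semidefinite bound for one step]\label{lem:step}
Let $E$ be symmetric with $\|E\|\le r\le1/32$. Write $P=P_Q$, $P^\perp=I-P$, $P^+=P_{(I+E)Q}$, and
\[
D=P^\perp EP+PEP^\perp,\qquad H=P^\perp EPEP^\perp+PE^2P,\qquad Z=D+3H.
\]
Then $\|P^+-P\|\le1/31$, $P^+\preceq P+Z$, $Z^2\preceq\frac65H$, and $\|Z\|\le1.1r$.
\end{lemma}

\begin{proof}
Put $J=Q^\top EQ$, $B=P^\perp EQ$, and $X=B(I+J)^{-1}$. Then $D=BQ^\top+QB^\top$ and $H=BB^\top+Q(J^2+B^\top B)Q^\top$. Since $(I+E)Q=(Q+X)(I+J)$ and $Q^\top X=0$, the new subspace is a graph over $Q$. Hence $\|P^+-P\|\le\|X\|\le r/(1-r)\le1/31$, and
\[
P^+=(Q+X)(I+X^\top X)^{-1}(Q+X)^\top\preceq(Q+X)(Q+X)^\top .
\]
Using $X=B-XJ$ and $(X+QJ)(X+QJ)^\top\succeq0$, the right side equals
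\[
P+D-XJQ^\top-QJX^\top+XX^\top\preceq P+D+2XX^\top+QJ^2Q^\top .
\]
This is at most $P+Z$, because $2XX^\top\preceq2(1-r)^{-2}BB^\top\preceq3BB^\top$.

Next, $D^2=BB^\top+QB^\top BQ^\top\preceq H$. The two summands in the definition of $H$ act on orthogonal spaces, so $\|H\|\le r^2$. Therefore $\|Zx\|\le(1+3r)\|H^{1/2}x\|$ for every $x$. As $1+3r\le35/32$, the last two claims follow.
\end{proof}

\begin{lemma}[Growth of the potential]\label{lem:noise}
Fix $Q,V$. Let $E$ be random and symmetric, with $\|E\|\le r\le1/32$, $\|\E E\|\le\eta\chi$, and $\E E^2\preceq vI$. For $0\le\lambda\le1/r$,
\[
\E\Psi_\lambda((I+E)Q,V)\le e^{c_\lambda}\Psi_\lambda(Q,V),\qquad c_\lambda=\lambda\eta\chi+(3\lambda+\lambda^2)v.
\]
\end{lemma}

\begin{proof}
Since $EPE\preceq E^2$, both diagonal blocks of $\E H$ are at most $vI$. Also $\tr H\le2\tr(PE^2)$. Thus $0\preceq\E H\preceq vI$ and $\tr\E H\le2Kv$. The positive part $(\E D)_+$ has rank at most $K$ and norm at most $\eta\chi$.

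For $|x|\le1.1$ we have $e^x\le1+x+\frac34x^2$. Lemma~\ref{lem:step} therefore gives
\[
\E e^{\lambda Z}\preceq I+\Theta,\qquad \Theta=\lambda(\E D)_++(3\lambda+\lambda^2)\E H,
\]
where $0\preceq\Theta\preceq c_\lambda I$ and $\tr\Theta\le2Kc_\lambda$. Let $\Delta=P-P_V$. By monotonicity and Golden--Thompson,
\[
\E\tr e^{\lambda(P^+-P_V)}\le\tr\bigl(e^{\lambda\Delta}\,\E e^{\lambda Z}\bigr)\le\tr e^{\lambda\Delta}+\tr(e^{\lambda\Delta}\Theta).
\]
The last term does not depend on the ambient dimension:
\[
\tr(e^{\lambda\Delta}\Theta)=\tr\Theta+\tr\bigl((e^{\lambda\Delta}-I)\Theta\bigr)\le2Kc_\lambda+c_\lambda\sum_{i=1}^K(e^{\lambda s_i}-1)\le c_\lambda\Psi_\lambda(Q,V).\qedhere
\]
\end{proof}

\subsection{Local contraction}\label{app:contraction}

Factor the update as
\[
I+\eta S_t=A_t^{1/2}(I+E_t)A_t^{1/2},\qquad A_t=I+\eta M_t,\qquad E_t=\eta A_t^{-1/2}(S_t-M_t)A_t^{-1/2}.
\]
Since $A_t\succeq I$, we have $E_t^2\preceq\eta^2A_t^{-1/2}(S_t-M_t)^2A_t^{-1/2}$, and $E_t$ meets the hypotheses of Lemma~\ref{lem:noise} conditionally on $\F_{t-1}$. Split step $t$ into \emph{four moves}: replace $V_{t-1}$ by $V_t$, and then multiply the iterate by $A_t^{1/2}$, by $I+E_t$, and by $A_t^{1/2}$. The first two moves are $\F_{t-1}$-measurable.

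Suppose $\varepsilon_{t-1}\le1/2$. By Weyl's inequality, the first move changes each sine by at most $\omega\le1/256$. It therefore multiplies $\Psi_\lambda$ by at most $e^{\lambda\omega}$.

Put $g=\frac{32}{33}\eta\gamma$, so that
\begin{equation}
\frac{1+\eta\lambda_{K+1}(M_t)}{1+\eta\lambda_K(M_t)}\le1-g.
\label{eq:ratio}
\end{equation}
Multiplication by $A_t^{1/2}$ sends the graph of $W:V_t\to V_t^\perp$ to the graph of $(A_t|_{V_t^\perp})^{1/2}W(A_t|_{V_t})^{-1/2}$. Each squared tangent is multiplied by at most $1-g$, so each sine $s$ becomes a sine $s'$ with
\[
s'^2\le\frac{(1-g)s^2}{1-gs^2}\le\bigl(1-g(1-s^2)\bigr)s^2 .
\]
Hence during all four moves the distance to the target is at most $\frac12+\frac1{256}+\frac1{31}<0.54$. In this range $g(1-s^2)\ge a$, and so $s'\le\sqrt\rho\,s$. Thus $\Psi_\lambda$ after a multiplication by $A_t^{1/2}$ is at most $\Psi_{\sqrt\rho\lambda}$ before it.

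Write $\Psi_{\lambda,t}=\Psi_\lambda(Q_t,V_t)$. Combining the four moves, and using $c_{\sqrt\rho\lambda}\le c_\lambda$, gives
\begin{equation}
\E_{t-1}\Psi_{\lambda,t}\le e^{\lambda b+\lambda^2v}\,\Psi_{\rho\lambda,t-1}\qquad\text{on }\{\varepsilon_{t-1}\le1/2\},\quad0\le\lambda\le1/r.
\label{eq:recursion}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:warm}}

\paragraph{Exit probability.} The potential is a sum of $3K$ exponentials, so concavity of $x\mapsto x^\rho$ gives $\Psi_{\rho\lambda}\le(3K)^a\Psi_\lambda^{1-a}$. Let $\Gamma=3K\exp(\lambda/4+\frac32\lambda^2u)$. We have $b/a\le1/4$ and $v/a=\frac32u$. By Equation~\ref{eq:recursion} and the weighted AM--GM inequality, on $\{\tau\ge t\}$,
\[
\E_{t-1}\Psi_{\lambda,t}\le\Gamma^a\Psi_{\lambda,t-1}^{1-a}\le\Psi_{\lambda,t-1}+a\Gamma .
\]
Also $\Psi_{\lambda,0}\le\Gamma$. Summing the stopped increments yields
\[
e^{\lambda/2}\Pr(\tau\le t)\le\E\Psi_{\lambda,t\wedge\tau}\le(1+at)\Gamma .
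\]
With $\lambda=\min\{1/(12u),1/r\}$, we obtain $\Pr(\tau\le t)\le3K(1+at)e^{-\lambda/8}\le\pi_t$.

\paragraph{Tail bound.} The event $\{\tau\ge t\}$ belongs to $\F_{t-1}$, and $v/(1-\rho^2)\le u$. Iterating Equation~\ref{eq:recursion} with parameters $\lambda,\rho\lambda,\rho^2\lambda,\dots$ gives
\[
\E\bigl[e^{\lambda\varepsilon_t}\one\{\tau\ge t\}\bigr]\le3K\exp\bigl(\lambda(\rho^t\varepsilon_0+b/a)+\lambda^2u\bigr).
\]
The choice $\lambda=\min\{\sqrt{x/u},1/r\}$ satisfies $\lambda(2\sqrt{ux}+rx)-\lambda^2u\ge x$. Markov's inequality proves Equation~\ref{eq:tail}.

\paragraph{Second moment.} Let $X$ be $\log3K$ plus a standard exponential variable, so $\E X=\ell$ and $\E X^2=\ell^2+1$. By Equation~\ref{eq:tail}, $\varepsilon_t\one\{\tau\ge t\}$ is stochastically dominated by $\rho^t\varepsilon_0+b/a+2\sqrt{uX}+rX$. Minkowski's inequality and $\frac92u\le\sqrt{u\ell}$ give Equation~\ref{eq:second}. \qed

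\subsection{Proof of Theorem~\ref{thm:warm}}

Take $\chi=0$. Since $\varepsilon_t\le1$, Proposition~\ref{prop:warm} gives the explicit bound
\[
\E\varepsilon_t^2\le\bigl(e^{-2\eta\gamma t/3}\varepsilon_{\rm burn}+\mathcal B\bigr)^2+\min\{1,\pi_t\}+\delta_{\rm init}.
\]
For the comparison, put $L=\log(T/\delta)$. The hypotheses of \citet[Appendix~A]{xie2026} include $\Sigma\le\Lambda$, $\varepsilon_{\rm burn}\le1/4$, $\bar\omega\le\eta\gamma/8$, and
\[
\frac{32K\eta\Lambda^2}{\gamma}+4K\sqrt{\frac{\eta\Sigma^2L}{\gamma}}+\frac83K\eta\Lambda L\le\frac18 .
\]
The first summand gives $\eta\Lambda^2\le\gamma/(256K)$. As $\gamma\le\Sigma\le\Lambda$, Assumption~\ref{ass:step} holds with $\sigma=\Sigma$, and $\ell^2\eta^2\Lambda^2\le C\eta\gamma\le C\eta\Sigma^2/\gamma$. The other summands show that the minimum in Equation~\ref{eq:pi} is at least $2KL$. So $\pi_t\le6KT(\delta/T)^{2K}\le6K\delta^{2K}$ for $t\le T$. This is at most $6\delta^2$ if $\delta\le1/2$, and otherwise $6\delta^2>1$. \qed

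\section{Burn-in under Drift}\label{app:cold}

\subsection{Conditions and statement}

We keep the conditions of Appendix~\ref{app:conditions}. Let $\widetilde Q_t$ be the \emph{reference run} of Equation~\ref{eq:oja}, started at $V_0$ and driven by the same observations. In this appendix, $\tau$ is its exit time. We show that the Gaussian run merges with it, without following the Gaussian run at intermediate times.

\begin{proposition}[Merging with the reference run]\label{prop:merge}
Let $Q_0=\qf(G)$, where $G$ is standard Gaussian and independent of $(V_0,(S_t,M_t)_{t\le n})$. Then
\[
\E\bigl[\dist(Q_n,\widetilde Q_n)^2\one\{\tau\ge n\}\bigr]\le2d^3e^{-\eta\gamma n/4}.
\]
\end{proposition}

Apply Proposition~\ref{prop:warm} to $\widetilde Q$ and use the triangle inequality. This gives $\E\varepsilon_n^2\le4d^3e^{-\eta\gamma n/4}+2\mathcal B^2+\pi_n$, which is Theorem~\ref{thm:cold} when $\chi=0$.

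\subsection{A vector modulo a moving subspace}

Call subspaces $(U,W)$ of complementary dimensions \emph{transversal} if $\dist(U,W^\perp)\le0.54$. Then $\R^d=U\oplus W$, and the projector $\Pi$ onto $W$ along $U$ satisfies
\[
\|\Pi\|=\|I-\Pi\|=\bigl(1-\dist(U,W^\perp)^2\bigr)^{-1/2}\le2.
\]
The \emph{representative} of a vector $x$ is $z=\Pi x$.

\begin{lemma}[Evolution of the representative]\label{lem:rep}
Suppose the pair is transversal before and after each of the following operations, and let $z^+$ be the new representative.
\begin{enumerate}[label=(\roman*),nosep]
\item If $W$ is replaced by $W^+$ with $\dist(W,W^+)\le\omega$, then $\|z^+\|\le(1+2\omega)\|z\|$.
\item If $U$ and $x$ are multiplied by an invertible $A$ with $AW=W$, then $z^+=Az$.
\item If $U$ and $x$ are multiplied by $I+F$, where $F$ is random and symmetric with $\|F\|\le1/2$, $\|\E F\|\le\eta\chi+2v$, and $\E F^2\preceq2vI$, then $\E\|z^+\|^2\le(1+4\eta\chi+48v)\|z\|^2$.
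\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi^+$ be the new projector. In (i), $z^+=\Pi^+z$, so $z-z^+=(I-\Pi^+)(I-P_{W^+})z$ has norm at most $2\omega\|z\|$. In (ii), $Az\in W$ and $Ax-Az\in AU$.

In (iii), $z^+=\Pi^+(I+F)z=z+\Pi^+Fz$. The matrix $J=(I+F)^{-1}(I-\Pi^+)$ has range $U$ and norm at most $4$. Since $\Pi J=0$ and $\Pi\Pi^+=\Pi^+$,
\[
\Pi-\Pi^+=\Pi(I-\Pi^+)=\Pi(I+F)J=\Pi FJ .
\]
Consequently,
\[
\|z^+\|^2=\|z\|^2+2\langle\Pi^\top z,Fz\rangle-2\langle F\Pi^\top z,JFz\rangle+\|\Pi^+Fz\|^2 .
\]
By Cauchy--Schwarz, the expectations of the last three terms are at most $(4\eta\chi+8v)\|z\|^2$, $32v\|z\|^2$, and $8v\|z\|^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:merge}}

Let $Y=(I+\eta S_n)\cdots(I+\eta S_1)$. It maps the span of $V_0$ onto the span of $\widetilde Q_n$. In the orthonormal frames $[V_0,V_0^\perp]$ and $[\widetilde Q_n,\widetilde Q_n^\perp]$, it therefore has the form
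\[
\begin{bmatrix}R&L\\0&N\end{bmatrix},\qquad N=(\widetilde Q_n^\perp)^\top YV_0^\perp,\qquad R^{-\top}=\widetilde Q_n^\top Y^{-\top}V_0 .
\]
Define $\mu_+=\prod_{t\le n}(1+\eta\lambda_K(M_t))$, $\mu_-=\prod_{t\le n}(1+\eta\lambda_{K+1}(M_t))$, and $w=4\tilde\omega+48v$.

\paragraph{The lower block.} Follow $(U,W)=(\widetilde Q_t,V_t^\perp)$ and a unit vector $x\in V_0^\perp$ through the four moves of Appendix~\ref{app:contraction}. On $\{\tau\ge t\}$, the pair is transversal throughout step $t$. Lemma~\ref{lem:rep} with $F=E_t$ gives, on this event,
\[
\E_{t-1}\|z_t\|^2\le e^{w}\bigl(1+\eta\lambda_{K+1}(M_t)\bigr)^2\|z_{t-1}\|^2 .
\]
The eigenvalue factor is $\F_{t-1}$-measurable, so we may divide by it and iterate from $z_0=x$. Since $Yx-z_n$ lies in the span of $\widetilde Q_n$, we have $\|(\widetilde Q_n^\perp)^\top Yx\|\le\|z_n\|$. Summing over the columns of $V_0^\perp$ gives
\[
\E\bigl[\mu_-^{-2}\|N\|_F^2\one\{\tau\ge n\}\bigr]\le de^{wn}.
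\]

\paragraph{The upper block.} For symmetric invertible $A$, we have $(AQ)^\perp=A^{-1}Q^\perp$. We may therefore follow $(U,W)=(\widetilde Q_t^\perp,V_t)$ and a unit vector $x\in V_0$ through the multipliers $A_t^{-1/2}$, $(I+E_t)^{-1}$, $A_t^{-1/2}$. Their product over all steps is $Y^{-\top}$. The matrix
\[
F=(I+E_t)^{-1}-I=-E_t+E_t^2(I+E_t)^{-1}
\]
satisfies $\|F\|\le1/31$, $0\preceq F+E_t\preceq2E_t^2$, and $F^2\preceq2E_t^2$. So Lemma~\ref{lem:rep}(iii) applies. On $V_t$, the matrix $A_t^{-1/2}$ has norm $(1+\eta\lambda_K(M_t))^{-1/2}$. The same iteration gives
\[
\E\bigl[\mu_+^{2}\|R^{-1}\|_F^2\one\{\tau\ge n\}\bigr]\le Ke^{wn}.
\]
By Equation~\ref{eq:ratio}, $\mu_-/\mu_+\le e^{-gn}$. By Equation~\ref{eq:budget}, $g-w\ge(\frac{32}{33}-\frac12-\frac3{16})\eta\gamma\ge\eta\gamma/4$. Cauchy--Schwarz now yields
\begin{equation}
\E\bigl[\|N\|_F\|R^{-1}\|_F\one\{\tau\ge n\}\bigr]\le\sqrt{dK}\,e^{-\eta\gamma n/4}.
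\label{eq:blocks}
\end{equation}

\paragraph{The Gaussian start.} Condition on $V_0$ and $(S_t,M_t)_{t\le n}$, which fixes $R,L,N$ and the event $\{\tau\ge n\}$. Write $G=V_0G'+V_0^\perp G''$, with $G',G''$ independent standard Gaussian matrices. Set $X=G'+R^{-1}LG''$. The span of $YG$ is almost surely the graph of $NG''X^{-1}R^{-1}$ over $\widetilde Q_n$, so
\[
\dist(Q_n,\widetilde Q_n)\le\|NG''\|_F\,\|X^{-1}\|\,\|R^{-1}\|_F .
\]
Condition also on $G''$. The norm of row $i$ of $X^{-1}$ is the reciprocal of the distance from column $i$ of $X$ to the span of the other columns. Given those columns, this distance is the absolute value of a unit-variance Gaussian, so it is below $y$ with probability at most $y$. A union bound gives $\Pr(\|X^{-1}\|>x)\le K^{3/2}/x$. Hence, conditionally,
\[
\E\dist(Q_n,\widetilde Q_n)^2=\int_0^12y\Pr\bigl(\dist(Q_n,\widetilde Q_n)>y\bigr)\,dy\le2K^{3/2}\|NG''\|_F\|R^{-1}\|_F .
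\]
The mean of $\|NG''\|_F$ over $G''$ is at most $\sqrt K\|N\|_F$. Equation~\ref{eq:blocks} and $K^2\sqrt{dK}\le d^3$ complete the proof. \qed

\section{Proof of Theorem~\ref{thm:relay}}\label{app:relay}

In case (a), $\omega t\ge3\log d\ge\log_2d$. Thus $\beta\mathcal H_t\le c_0$ in both cases. Since $\mathcal H_t>1$ and $\ell\le2\log3K\le2\mathcal H_t$, both $\beta$ and $\alpha_1$ are as small as we wish when $c_0$ is small.

\subsection{Parameters of one copy}

An $\alpha$-copy is Oja's rule applied to $\widetilde S_t=S_t\one\{\|S_t\|\le\Lambda\}$ with $\Lambda=\Sigma^2/(\alpha\gamma)$. For $\alpha\le1$, we have $\|M_t\|\le\Sigma\le\Lambda$ and
\[
\|\E_{t-1}\widetilde S_t-M_t\|\le\Sigma^2/\Lambda=\alpha\gamma,\qquad
\E_{t-1}(\widetilde S_t-M_t)^2\preceq(\Sigma^2+\alpha^2\gamma^2)I\preceq2\Sigma^2I.
\]
Take $\chi=\alpha\gamma$ and $\sigma^2=2\Sigma^2$ in Appendix~\ref{app:conditions}. Then
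\[
\eta\gamma=\frac\omega\alpha,\qquad\frac{\tilde\omega}{\eta\gamma}=2\alpha,\qquad u=\frac{2\beta}\alpha,\qquad r=\frac\beta{\alpha^2}.
\]
If $\alpha\le1/24$ and $\beta\le\alpha^2/32$, Equation~\ref{eq:budget} holds and
\begin{equation}
\pi_k=3K(1+\omega k/\alpha)\,e^{-\alpha^2/(8\beta)}.
\label{eq:copy}
\end{equation}
For small $c_0$, both $\alpha_0$ and $\alpha_1$ qualify; note that $\beta/\alpha_1^2=\alpha_1/\ell$. All starting times are deterministic, so Propositions~\ref{prop:warm} and~\ref{prop:merge} apply after a shift of time.

\subsection{The copy in service}

For $\alpha=\alpha_0$ and small $\beta$, we have $b/a=3\alpha_0+9\beta/\alpha_0\le1/32$. For a small universal $c_1\le\alpha_0^2/8$, the choice $x=c_1/\beta$ gives $2\sqrt{ux}+rx\le1/32$. Consider an adapted coarse copy whose current error is at most $1/4$. By Equations~\ref{eq:exit}, \ref{eq:tail}, and~\ref{eq:copy}, except with probability
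\[
p_k=CK(1+\omega k)e^{-c_1/\beta},
\]
it does not exit in the next $k$ steps, and its error after those steps has grown by at most $1/16$.

Now take the copy started from $G_j$ at time $jn$. Apply the preceding bound to the reference run started from $V_{jn}$. By Assumption~\ref{ass:seeds}, Proposition~\ref{prop:merge} applies, and its right side is at most $2\beta$ by the choice of $n$. Markov's inequality shows that the copy has error at most $1/16+1/16$ at time $(j+1)n$, except with probability $512\beta+p_n$. From that time on the copy is adapted. At any fixed time during its service, its error is therefore at most $3/16$, except with a further probability $p_n$.

In case (b), the copy started from $V_0$ has error at most $1/16$ at a time $t_0<n$, except with probability $p_{t_0}$. In all cases, the copy in service at a fixed time $t_0\le t$ has error above $1/4$ with probability at most
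\[
\delta_{\rm init}=512\beta+2p_{\min\{t,n\}}.
\]
Since $\omega t\ge1$ and $\omega n\le1+\log(d^3/\beta)$, we have $K(1+\omega\min\{t,n\})\le Ce^{\mathcal H_t}\log(e/\beta)$. Choose $c_0\le c_1/2$. Then
\[
\delta_{\rm init}\le512\beta+C\log(e/\beta)e^{-c_1/(2\beta)}\le C\beta\le C\alpha_1^2 .
\]

\subsection{The output copy}

The output at time $t$ is a fine copy of age $k\in[m,2m)$, so $1\le\omega k\le4$. It was started at time $t-k$ from the copy in service, which is $\F_{t-k}$-measurable. Using $\beta\ell=\alpha_1^3$, we obtain
\[
\mathcal B=(5+3\sqrt2)\alpha_1,\qquad \rho^k\le e^{-2/(3\alpha_1)}\le\alpha_1 .
\]
Since $\ell/(8\alpha_1)\ge\ell+1/(16\alpha_1)$, Equation~\ref{eq:copy} gives
\[
\pi_k\le3K(1+4/\alpha_1)e^{-\ell/(8\alpha_1)}\le(1+4/\alpha_1)e^{-1/(16\alpha_1)}\le C\alpha_1^2 .
\]
By Proposition~\ref{prop:warm}, $\E\varepsilon_t^2\le(\rho^k+\mathcal B)^2+\pi_k+\delta_{\rm init}\le C\alpha_1^2\le C(\beta\log3K)^{2/3}$. \qed

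\section{Lower Bounds}\label{app:lower}

In Appendices~\ref{app:rate}--\ref{app:combine} we assume the hypotheses of Theorem~\ref{thm:minimax} and set
\[
\sigma=\Sigma/3\ge2\gamma,\qquad p=\gamma^2/\sigma^2\le1/4,\qquad \beta'=\omega/p=\beta/9 .
\]
Both constructions move one direction at a time, so their spectral and normalized Frobenius drifts agree. Both ignore the tracker and satisfy $\|S_t\|\le\sigma^2/\gamma$.

\subsection{One of $K$ directions moves}\label{app:rate}

\begin{lemma}[Rate lower bound]\label{lem:rate}
$\mathcal R_T\ge c\min\{1,\beta'\log(K+1)\}^{2/3}$.
\end{lemma}

\begin{proof}
Let $S_t$ be block diagonal, with $K$ blocks of size two and zeros on the other coordinates. A block with angle $\phi$ equals
\[
\sigma I_2+\frac\sigma2\begin{bmatrix}\xi&\zeta\\\zeta&-\xi\end{bmatrix},\qquad \xi,\zeta\in\{\pm1\},\qquad\E\xi=\sqrt p\cos2\phi,\qquad\E\zeta=\sqrt p\sin2\phi .
\]
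All signs are independent. Then $0\preceq S_t\preceq2\sigma I$. The mean of a block has eigenvalues $\sigma\pm\gamma/2$ and top eigenvector $(\cos\phi,\sin\phi)$, so the eigengap is $\gamma$.

Put $s=\min\{1,\beta'\log(K+1)\}^{1/3}$, $\theta=s/4$, and $h=\lceil s/\omega\rceil$. Since $\omega\le\min\{1,\beta'/4\}\le s^3\le s$, we have $h\le2s/\omega$. Also $h\le T$. Under hypothesis $0$, all angles are zero. Under hypothesis $j\in\{1,\dots,K\}$, the angle of block $j$ grows linearly from $0$ at time $T-h$ to $\theta$ at time $T$. Every hypothesis satisfies Assumption~\ref{ass:stream}, with the same $V_0$.

The likelihood ratio of a sign with mean $x$ against a sign with mean $y$ has second moment $1+(x-y)^2/(1-y^2)$. For one block of angle $\phi\le\theta$ against angle zero, the second moment is thus at most
\[
\exp\Bigl(\tfrac43p\bigl[(1-\cos2\phi)^2+\sin^22\phi\bigr]\Bigr)=\exp\bigl(\tfrac{16}3p\sin^2\phi\bigr)\le e^{6p\theta^2}.
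\]
Let $L_j$ be the likelihood ratio of hypothesis $j$ against hypothesis $0$. Under hypothesis $0$, the $L_j$ are independent with mean one, and
\[
\E L_j^2\le e^{6hp\theta^2}\le e^{3s^3/(4\beta')}\le K+1 .
\]
Their average has variance at most one. So hypothesis $0$ and the uniform mixture of the others are at total variation distance at most $1/2$.

Given an estimator $Q_T$, reject hypothesis $0$ when $\dist(Q_T,V_0)\ge\frac12\sin\theta$. This test errs with probability at least $1/4$ under some hypothesis. Every such error forces $\varepsilon_T\ge\frac12\sin\theta$. Hence $\mathcal R_T\ge\frac1{16}\sin^2\theta\ge cs^2$.
\end{proof}

\subsection{The target escapes and hides}

\begin{lemma}[Threshold lower bound]\label{lem:hide}
If $y:=1/\beta'\ge1$ and $\min\{\omega T,\log_2d\}\ge e^{12y}$, then $\mathcal R_T\ge3/32$.
\end{lemma}

\begin{proof}
On $K-1$ coordinates, let $S_t$ equal $2\sigma I$. We describe its block on the other $d'=d-K+1\ge d/2$ coordinates, whose standard basis is $e_1,\dots,e_{d'}$. The remaining target direction is a unit vector $q_t$ in this block. Put
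\[
h=\lceil2/\omega\rceil\le3/\omega,\qquad k=\lceil2e^{6y}\rceil\le3e^{6y}.
\]
Then $ph\le3y$ and $kh\le9e^{6y}/\omega\le T$. Until time $T-kh$, let $q_t=e_1$ and let the block be $\gamma e_1e_1^\top$.

\emph{Escape.} Draw independent uniform indices $J_1,\dots,J_k\in\{1,\dots,d'\}$. They belong to $\F_0$ but are not shown to the tracker. The stream makes up to $k$ trips of $h$ steps each. During trip $i$, the vector $q_t$ rotates at constant speed from its current coordinate vector to $e_{J_i}$, or stays fixed if the two agree. The angle per step is at most $\pi/(2h)\le\omega$. The block is
\[
\iota_t\,(\sigma^2/\gamma)\,q_tq_t^\top,
\]
where the $\iota_t$ are fresh independent Bernoulli$(p)$ variables. Its conditional mean is $\gamma q_tq_t^\top$. Call a trip \emph{silent} if all its $\iota_t$ vanish.

\emph{Hiding.} After the first silent trip, the target stays at that trip's destination $e_J$ until time $T$. The block becomes
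\[
\sigma\operatorname{diag}(1+\xi_{t,1},\dots,1+\xi_{t,d'}),
\]
where the $\xi_{t,i}$ are fresh independent signs, with mean $\sqrt p$ for $i=J$ and mean zero otherwise. Its conditional mean is $\sigma I+\gamma e_Je_J^\top$.

In every phase, $V_t$ is spanned by $q_t$ and the $K-1$ fixed coordinates. The eigengap is $\gamma$, and $\E_{t-1}\|S_t\|^2\le5\sigma^2\le\Sigma^2$. Thus Assumption~\ref{ass:stream} holds.

Each trip is silent with probability $(1-p)^h\ge e^{-2ph}\ge e^{-6y}$. So a silent trip occurs with probability at least $1-e^{-2}\ge3/4$. Condition on the index of the first silent trip, and on the destinations and Bernoulli variables of the earlier trips. This fixes all observations up to the end of the silent trip, while $J$ remains uniform.

At most $kh$ observations follow. Given $J$, they are independent, and each has Kullback--Leibler divergence at most $p$ from the law with fair signs. Their mutual information with $J$ is therefore at most $khp\le9ye^{6y}\le9e^{7y}$. On the other hand,
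\[
\tfrac12\log d'\ge\tfrac13(\log_2d-1)\ge\tfrac13(e^{12y}-1)\ge9e^{7y}+\log2 .
\]
By Fano's inequality, every guess of $J$ is wrong with conditional probability at least $1-(9e^{7y}+\log2)/\log d'\ge1/2$. Different values of $J$ give targets at distance one, so an estimate with $\varepsilon_T<1/2$ identifies $J$. Hence $\E\varepsilon_T^2\ge\frac34\cdot\frac12\cdot\frac14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:combine}

The upper bounds are Theorem~\ref{thm:relay}(b) and $\varepsilon_T\le1$. Since $\log3K\le2\log(K+1)$, Lemma~\ref{lem:rate} gives the lower bound when $\beta\mathcal H_T\le c_0$.

Suppose $\beta\mathcal H_T\ge117$, that is, $\beta'\mathcal H_T\ge13$. If $\beta'\log3K\ge1$, Lemma~\ref{lem:rate} gives $\mathcal R_T\ge c$. Otherwise $\beta'<1$ and $\beta'\log\min\{\omega T,\log_2d\}\ge12$, so Lemma~\ref{lem:hide} applies. \qed

\subsection{Proof of Proposition~\ref{prop:trap}}

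Let $M=\operatorname{diag}(2\gamma,\gamma)$. Reflections of the coordinate axes preserve $M$, so at each step we may write the iterate as $q=(\cos\phi,\sin\phi)$ with $\phi\in[0,\pi/2]$. Put $q_\perp=(-\sin\phi,\cos\phi)$ and
\[
S_t=M+\xi_tb_t\,(qq_\perp^\top+q_\perp q^\top),
\]
where the $\xi_t$ are independent fair signs and $b_t\in[0,\gamma]$ is $\F_{t-1}$-measurable. Then $M_t=M$ and $0\preceq S_t\preceq3\gamma I$. The update changes $\phi$ by
\[
\arctan\frac{\eta(\xi_tb_t-\gamma\sin\phi\cos\phi)}{1+\eta\,q^\top Mq}.
\]
For $\xi_t=1$, this change is continuous and strictly increasing in $b_t$. It is nonpositive at $b_t=0$, and at $b_t=\gamma$ it is at least $\phi_0=\arctan\frac{\eta\gamma}{2+4\eta\gamma}>0$.

Choose the largest $b_t\in[0,\gamma]$ for which $\xi_t=1$ does not carry $\phi$ beyond $\pi/2$. Each positive sign then either increases $\phi$ by at least $\phi_0$ or makes it exactly $\pi/2$. A run of $\lceil\pi/(2\phi_0)\rceil$ positive signs occurs almost surely, so $\phi$ reaches $\pi/2$. From then on $b_t=0$, the iterate does not move, and $\varepsilon_t=1$. \qed

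\end{document}
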